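# Alphabet-Size Exponents for Composite Hypothesis Testing of Decomposable Models and Bayesian Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Composite hypothesis testing of the structure of a graphical model with $d$ variables over an alphabet of size $m$ is studied. The data are assumed to come from the model class, and the worst-case error exponent is assumed to be at least $\epsilon$. The power of $m$ in the sample complexity is determined, with upper bounds holding up to factors polynomial in $d$, $1/\epsilon$ and $\log m$. For decomposable models of fixed width $k\ge2$, $m^{(6k+2)/7}$ samples suffice, and this order is necessary whenever $d\ge k+2$ and $\epsilon\le1/60$. For Bayesian networks of in-degree $k\ge 2$, $m^k$ samples suffice, and no smaller power works for all $d$ and $\epsilon$. The same two powers govern the problem of learning an $\epsilon$-accurate graph, although both classes have order $m^{k+1}$ parameters. Under a simple null hypothesis the power is $k/2$. The results concern sample size only; the learner searches over all graphs.**

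***Index Terms*—Worst-case error exponent, Decomposable models, Bayesian networks, Large alphabets, Structure learning.**

## I. Introduction

In composite hypothesis testing of graphical models, one must decide between two sets of graph structures without knowing the parameters. Tan, Anandkumar and Willsky [1] treated this problem for trees and forests. They expressed the worst-case type-II error exponent through a single bottleneck edge, and asked about richer classes such as decomposable models.

The error exponent describes a limit in which the alphabet is fixed and the sample size $n$ grows. It does not say how large $n$ must be before any test works. If each variable takes $m$ values and has $k$ parents, the model has order $m^{k+1}$ parameters. When only the graph is of interest, one would like to know how much of this cost can be avoided.

In this paper, we answer this question for decomposable models and for Bayesian networks. We assume only that the data come from a model in the class and that the error exponent is at least $\epsilon$. For fixed $k\ge2$, the smallest powers of $m$ that suffice for all $d$ and $\epsilon$, up to logarithmic factors, are as follows.

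| Problem | Decomposable, width $k$ | Bayesian network, in-degree $k$ |
|---|---|---|
| Testing, simple null | $k/2$ | $k/2$ |
| Testing, composite null | $(6k+2)/7$ | $k$ |
| Learning an $\epsilon$-accurate graph | $(6k+2)/7$ | $k$ |

In every case, the graph needs polynomially fewer samples than the model has parameters. For $k\ge3$, a decomposable structure can be found even though almost none of the $m^k$ configurations of a separator is ever observed. For general directed graphs this polynomial saving is impossible. Decomposability is therefore a statistical advantage that a count of parameters does not reveal.

Earlier work falls into two groups. The first concerns structure learning. For trees, the Chow-Liu algorithm [2] finds an $\epsilon$-accurate graph from $\tilde O(m^3d/\epsilon)$ samples [3]. For in-degree $k$, the known general methods estimate local entropies or the distribution itself [4], [5]. They use about $m^{k+1}$ samples, and optimal entropy estimators [6] save only a logarithm. Efficient algorithms for decomposable models exist under strong connectivity assumptions [7], [8]. We know of no earlier bound with a power below $k+1$ for either class without assumptions on the parameters.

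The second group concerns conditional independence testing, to which the learning of poly-forests is reduced in [9]. The number $6/7$ first appeared in [10], for two binary variables given a large third one. For two $m$-ary variables given $k$ others, the bounds of [10], [11] have power $\max\{(3k+4)/4,(6k+4)/7\}$. This power grows further when whole sets of variables must be separated, as they must here.

We borrow several tools. Exchanging coordinates between paired samples, sampling from queues and the product form of our statistic come from [11]. The weights in the statistic follow [12]. Hiding three matched moments behind frequent symbols is the method of [10], and matching collision statistics goes back to work on support estimation [14]. Passing from global information quantities to small marginals has precedents in [8], [13]. The main new steps are a localization inequality that survives arbitrary reweighting of the separator (Lemma 3), a lower bound that matches the resulting test, and a family of networks in which a wrong orientation cannot be detected from any small pattern of collisions (Appendix E).

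## II. System Model and Problem Formulation

### A. Notation and Graphical Models

Let $V=\{1,\dots,d\}$, and let each variable take values in $[m]=\{1,\dots,m\}$ with $m\ge3$. Logarithms are natural. Each directed acyclic graph (DAG) on $V$ is given a fixed topological order. The parents and predecessors of $v$ are $\mathrm{pa}(v)$ and $\mathrm{pr}(v)$. A distribution $p$ is *Markov* on $G$ if $p(x)=\prod_v p(x_v|x_{\mathrm{pa}(v)})$. We write $\mathcal D(G)$ for the set of such distributions, and $\mathcal D(\mathcal G)$ for the union over a class $\mathcal G$. We do not assume positivity or faithfulness.

Fix $k$. Let $\mathcal B$ be the class of DAGs on $V$ with in-degree at most $k$. Let $\mathcal C\subset\mathcal B$ consist of those in which any two parents of a node are adjacent. Then $\mathcal D(\mathcal C)$ is the class of *decomposable models* of width at most $k$, that is, with cliques of at most $k+1$ nodes. In these models, separation in the undirected skeleton implies conditional independence [15]. The case $k=1$ gives forests.

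For any $p$ and any DAG $K$, the divergence $D(p\|q)$ is minimized over $q\in\mathcal D(K)$ by $p_K:=\prod_v p(x_v|x_{\mathrm{pa}(v)})$, with parents taken in $K$. The minimum is

$$J(p,K)=\sum_v H(X_v|X_{\mathrm{pa}(v)})-H(X)=\sum_v I(X_v;X_{\mathrm{pr}(v)}|X_{\mathrm{pa}(v)}).\tag{1}$$

If two distributions on $N$ points are within total variation distance $\xi\le1/2$, then Fano's inequality, applied to an optimal coupling, gives

$$|H(P)-H(Q)|\le\xi\log N+h(\xi),\tag{2}$$

where $h$ is the binary entropy.

The symbol $\Pi$ denotes a factor of at most $C_k(d\log m/\epsilon)^C$, where $C$ is absolute and $C_k$ depends only on $k$. Its value may change from line to line.

### B. Hypothesis Testing of Graph Structure

Let $\mathcal G$ be $\mathcal B$ or $\mathcal C$, let $\mathcal K\subset\mathcal G$ be nonempty, and let $\epsilon\in(0,1]$. Given $n$ i.i.d. samples from $p$, we test

$$\begin{aligned}H_0&:\ p\in\Lambda_0:=\{p\in\mathcal D(\mathcal G):J(p,K)\ge\epsilon\ \text{ for all }K\in\mathcal K\},\\ H_1&:\ p\in\Lambda_1:=\mathcal D(\mathcal K).\end{aligned}\tag{3}$$

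The worst-case type-II error exponent is $\inf_{p\in\Lambda_0,q\in\Lambda_1}D(p\|q)$ [1, Prop. 1]. Thus $\Lambda_0$ is the largest null set in the class for which this exponent is at least $\epsilon$.

### C. Definition of the Sample Complexities

We define three quantities, each a function of $k,d,m$ and $\epsilon$.

- $n_{\rm T}(\mathcal G)$ is the least $n$ such that, for every $\mathcal K$, some test for (3) has both worst-case error probabilities at most $1/10$.
- $n_{\rm S}(\mathcal G)$ is defined in the same way, with the null hypothesis replaced by an arbitrary known $p\in\Lambda_0$.
- $n_{\rm L}(\mathcal G)$ is the least $n$ such that some estimator $\hat K\in\mathcal G$ satisfies $J(p,\hat K)<\epsilon$ with probability at least $9/10$, for every $p\in\mathcal D(\mathcal G)$.

## III. Tests for Composite Hypothesis Testing

### A. Reduction to a Single Graph

To *reject* $K$ means to decide that $p\notin\mathcal D(K)$.

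*Lemma 1 (One Graph at a Time):* Suppose that for each $K\in\mathcal G$, problem (3) with $\mathcal K=\{K\}$ has a test with $n$ samples and errors at most $1/3$. Then $n_{\rm T}(\mathcal G)$ and $n_{\rm L}(\mathcal G)$ are $O(d^2n)$. The analogous statement holds for $n_{\rm S}$.

*Proof:* There are at most $2^{d^2}$ graphs. After a majority vote over $O(d^2)$ batches, all the tests are simultaneously correct with probability $9/10$. Decide $H_0$ if every $K\in\mathcal K$ is rejected. To learn, output any graph that is not rejected. The true graph is one such. ∎

### B. The Crossover Test

Let $A,S,B$ be disjoint sets of nodes with $|S|\le k$, and discard any other coordinates. Draw a Poisson$(n)$ number of samples, where $n\ge1$. Group them by the value $s$ of $X_S$ and split each group into pairs, discarding an odd sample.

A pair $(x,x')$ gives a *straight* sample $x$ and a *crossed* sample $(x_A,s,x'_B)$. Their laws are

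$$p_s=p(x_A,x_B|s),\qquad \bar p_s=p(x_A|s)\,p(x_B|s),$$

with $x_S=s$ in both. Put $I_s:=H(\bar p_s)-H(p_s)$, so that $I(X_A;X_B|X_S)=\sum_sp(s)I_s$.

The numbers of pairs $\ell_s$ are independent. Write $\lambda_s=np(s)$ and $\kappa_s=\mathbb E\ell_s$.

*Lemma 2 (Number of Pairs):* We have $\frac14\min\{\lambda_s,\lambda_s^2\}\le\kappa_s\le\lambda_s/2$ and $\operatorname{Var}\ell_s\le2\kappa_s$. If $0\le w_s\le W$ and $\sum_sp(s)w_s\ge\delta$, then

$$\sum_s\kappa_sw_s\ge\frac{n\delta}{8}\min\Big\{1,\frac{n\delta}{2Wm^k}\Big\}.\tag{4}$$

*Proof:* Write $\ell_s=\lfloor N/2\rfloor$ with $N\sim\text{Poisson}(\lambda_s)$. Then $\kappa_s=(2\lambda_s-1+e^{-2\lambda_s})/4$, which gives the first claim. The Poisson Poincaré inequality, $\operatorname{Var}f(N)\le\lambda_s\mathbb E(f(N+1)-f(N))^2$, gives

$$\operatorname{Var}\ell_s\le\lambda_s\Pr(N\text{ odd})=\mathbb E[N\mathbf 1\{N\text{ even}\}]\le2\kappa_s.$$

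For (4), let $\theta=n\delta/(2Wm^k)$. The values with $\lambda_s<\theta$ contribute at most $n\delta/2$ to $\sum_s\lambda_sw_s$. All other values have $\kappa_s\ge\lambda_s\min\{1,\theta\}/4$. ∎

Now let $A\cup S\cup B=V$. For $F\subset V$, let $U$ be the histogram of the $F$-coordinates of the straight samples. Let $\bar U$ be the corresponding histogram of the crossed samples from an independent batch. Put $\Delta^F=\mathbb E(U-\bar U)$. If $I(X_A;X_B|X_S)=0$, then $\Delta^F=0$ for every $F$. The next lemma is a quantitative converse.

*Lemma 3 (Localization):* If $p\in\mathcal D(\mathcal B)$ and $I(X_A;X_B|X_S)\ge\epsilon/d$, then some $F$ with $|F|\le k+1$ satisfies

$$\|\Delta^F\|_1\ge\frac n\Pi\min\Big\{1,\frac n{m^k}\Big\}.\tag{5}$$

The proof is in Appendix A. The set $F$ need not contain $S$. Evidence from different values of the separator is pooled into one table with $m^{k+1}$ cells, and the lemma says that it cannot cancel in all such tables.

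Take three independent copies $(U,\bar U)$, $(U',\bar U')$ and $(U'',\bar U'')$, and put $M=U''+\bar U''$. The *crossover test* rejects the conditional independence if, for some $F$ with $|F|\le k+1$,

$$T_F:=\sum_{i\in[m]^F}\frac{(U_i-\bar U_i)(U'_i-\bar U'_i)}{1+M_i}\tag{6}$$

exceeds $C_1\sqrt n$ in a majority of $O(d)$ repetitions. Here $C_1$ is a large absolute constant.

### C. The Resampling Test

A general DAG asserts independences that involve only a node and its predecessors, so Lemma 3 does not apply. For such a graph we generate synthetic samples from $p_K$ one node at a time. Each value is taken from an unused real sample with the required parent configuration. We then compare the small marginals of the real and synthetic data. Appendix D gives the details.

## IV. Results Under Simple Null Hypothesis

*Theorem 4 (Known Null Distribution):* Let $k\ge1$ and $\mathcal G\in\{\mathcal B,\mathcal C\}$. Then $n_{\rm S}(\mathcal G)\le\Pi\,m^{k/2}$. If $d\ge k+2$ and $\epsilon\le\log2$, then $n_{\rm S}(\mathcal G)\ge c_km^{k/2}$ for some $c_k>0$.

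The proof is in Appendix F. When $p$ is known, we know which event separates a straight sample from a crossed one. A few pairs then suffice, and the sample size is set by the birthday problem on $m^k$ values.

## V. Generalization to Composite Null Hypothesis

### A. Decomposable Models

The following is the first of our two main results.

*Theorem 5 (Decomposable Models):* Let $k\ge2$.

(a) For all $d$, $m$ and $\epsilon$, both $n_{\rm T}(\mathcal C)$ and $n_{\rm L}(\mathcal C)$ are at most $\Pi\,m^{(6k+2)/7}$.

(b) If $d\ge k+2$, $\epsilon\le1/60$ and $m$ is large enough in terms of $k$, both are at least $c_km^{(6k+2)/7}$ for some $c_k>0$.

The proofs are in Appendices B and C. To interpret the power, note that rare separator values produce about $n^2/m^k$ pairs. Spread over $m^{k+1}$ cells, they shift (6) by about $n^4/m^{3k+1}$. Frequent values can add noise of order $\sqrt n$, and the two quantities are equal at $n=m^{(6k+2)/7}$. Part (b) shows that no other use of the data does better.

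### B. Bayesian Networks

*Theorem 6 (Bayesian Networks):* Let $k\ge2$.

(a) For all $d$, $m$ and $\epsilon$, both $n_{\rm T}(\mathcal B)$ and $n_{\rm L}(\mathcal B)$ are at most $\Pi\,m^k$.

(b) For every $\eta>0$ there exist $d$ and $\epsilon>0$, depending only on $k$ and $\eta$, such that both are at least $m^{k-\eta}$ for all large $m$.

The proofs are in Appendices D and E. The powers in Theorems 5 and 6 agree at $k=2$ and differ by $(k-2)/7$ thereafter.

In the lower bound, the wrong graph declares many variables to be independent when they in fact obey one parity constraint. Every small set of variables has the same marginal as in some model for which that graph is correct. Consequently, no small pattern of collisions refutes it.

The distributions in our lower bounds have zeros, but this is inessential. Mixing each conditional distribution with a small multiple of the uniform distribution preserves the graph, and changes $p^n$ and (1) arbitrarily little. The bounds therefore also hold, with $\epsilon$ halved, for positive distributions as in [1].

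### C. Comparison to ML Structure Learning

The maximum-likelihood (ML) graph minimizes the score $\sum_v\hat H(X_v|X_{\mathrm{pa}(v)})$, where $\hat H$ is empirical entropy. It does not attain the rate in Theorem 5.

*Proposition 7 (Suboptimality of ML):* Let $k\ge2$, let $d=k+2$ and let $m$ be large. There are $p\in\mathcal D(\mathcal C)$ and $c_k>0$ such that, whenever $m^k\le n\le c_km^{k+1}$, the ML graph in $\mathcal C$ has $J(p,\hat K)\ge\log2$ with probability at least $9/10$.

The proof is in Appendix F.

## VI. Conclusion

We determined the power of the alphabet size in the sample complexity of testing and learning graph structure for $k\ge2$. It is $(6k+2)/7$ for decomposable models. For Bayesian networks it is $k$, in the worst case over $d$ and $\epsilon$. We did not optimize the dependence on $d$ and $\epsilon$, and the exact power for Bayesian networks on a given number of nodes remains open. It would also be interesting to know which feature of an individual DAG determines the cost of testing it.

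## Appendix A: Proof of Lemma 3

Put $\delta=\epsilon/d$ and $W=d\log m$, and let $g$ be the right side of (4). Since $0\le I_s\le W$, we have $\sum_s\kappa_sI_s\ge g$. Let $\zeta=\delta^2/(32dWm^k)$, so that $nd\zeta\le g/2$.

Let $p$ be Markov on $G\in\mathcal B$, and take parents in $G$. Define the distribution

$$\tilde p(x)=\prod_v\Big[(1-\zeta)\,p(x_v|x_{\mathrm{pa}(v)})+\frac\zeta m\Big].$$

Then $D(p\|\tilde p)\le-d\log(1-\zeta)\le2d\zeta$. Also $\log\tilde p=\sum_vf_v$, where $f_v$ depends only on the coordinates in $F_v=\{v\}\cup\mathrm{pa}(v)$ and $|f_v|\le\log(m/\zeta)$.

Let $\tilde p_s$ be $\tilde p$ conditioned on $X_S=s$. For each $s$ with $p(s)>0$,

$$\begin{aligned}\mathbb E_{p_s}\log\tilde p-\mathbb E_{\bar p_s}\log\tilde p&=H(\bar p_s)-H(p_s)+D(\bar p_s\|\tilde p_s)-D(p_s\|\tilde p_s)\\&\ge I_s-D(p_s\|\tilde p_s).\end{aligned}$$

Multiply by $\kappa_s$ and sum over $s$. The left side becomes $\sum_v\langle f_v,\Delta^{F_v}\rangle$. Since $\kappa_s\le np(s)/2$, the chain rule gives $\sum_s\kappa_sD(p_s\|\tilde p_s)\le nd\zeta$. Hence

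$$d\log(m/\zeta)\max_v\|\Delta^{F_v}\|_1\ge\frac g2\ge\frac{\delta^2}{32W}\,n\min\Big\{1,\frac n{m^k}\Big\}.$$

This is (5). ∎

## Appendix B: Proof of Theorem 5(a)

*Step 1: Reduction to separations.* Fix $K\in\mathcal C$. For a node $v$, let $S_v=\mathrm{pa}(v)$. Let $A_v$ be the component of $v$ in the skeleton with $S_v$ removed, and let $B_v$ consist of the remaining nodes.

No predecessor of $v$ lies in $A_v$. Otherwise, take a shortest path in $A_v$ from $v$ to a predecessor, and consider its latest node in the topological order. If this node is $v$, its neighbor on the path is in $S_v$, which is impossible. If it is an interior node, its two neighbors on the path are its parents. They are then adjacent, and the path can be shortened.

By (1), it follows that $J(p,K)\le\sum_vI(X_{A_v};X_{B_v}|X_{S_v})$. Every term vanishes if $p\in\mathcal D(K)$. Some term is at least $\epsilon/d$ if $J(p,K)\ge\epsilon$. We reject $K$ if the crossover test rejects any of these $d$ separations.

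*Step 2: Moments of (6).* Fix a separation and a set $F$. Write $\Delta=\Delta^F$ and $\sigma=\mathbb E(U+\bar U)$, so that $\sum_i\sigma_i\le n$. Let $P_s$ be the $F$-marginal of $p_s$, viewed as a vector. By Lemma 2 and the inequality $P_sP_s^\top\preceq\operatorname{diag}P_s$,

$$\operatorname{Cov}U=\sum_s\big[\kappa_s(\operatorname{diag}P_s-P_sP_s^\top)+\operatorname{Var}(\ell_s)P_sP_s^\top\big]\preceq2\operatorname{diag}\mathbb EU.$$

The same holds for $\bar U$. Hence $\Sigma:=\operatorname{Cov}(U-\bar U)\preceq2\operatorname{diag}\sigma$.

Condition on $M$, and put

$$\omega_i=\frac1{1+M_i},\quad\Omega=\operatorname{diag}\omega,\quad R=\sum_i\omega_i\Delta_i^2,\quad Q=\sum_i\omega_i^2\sigma_i^2.$$

Then $\mathbb E[T_F|M]=R$. Since $\omega_i\sigma_i\le\sqrt Q$,

$$\operatorname{Var}(T_F|M)=\operatorname{tr}(\Omega\Sigma\Omega\Sigma)+2\Delta^\top\Omega\Sigma\Omega\Delta\le4Q+4R\sqrt Q.\tag{7}$$

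The count $M_i$ has mean $\sigma_i$ and variance at most $2\sigma_i$, so $\Pr(M_i<\sigma_i/2)\le8/\sigma_i$. Therefore

$$\mathbb E\,\omega_i^2\sigma_i^2\le8\sigma_i+\min\{\sigma_i^2,4\}\le10\sigma_i.$$

With probability at least $0.98$, we thus have $Q\le1000n$ and $\sum_iM_i\le100n$. On this event, the Cauchy-Schwarz inequality gives

$$R\ge\frac{\|\Delta\|_1^2}{m^{k+1}+100n}.\tag{8}$$

*Step 3: Error probabilities.* Work on this event, and apply Chebyshev's inequality with (7). For $C_1$ large, $T_F\le C_1\sqrt n$ with probability $0.95$ if $\Delta=0$. Likewise, $T_F>C_1\sqrt n$ with probability $0.95$ if $R\ge2C_1\sqrt n$.

By (5) and (8), the set $F$ of Lemma 3 has $R\ge2C_1\sqrt n$ once each of

$$\frac{n^{7/2}}{m^{3k+1}},\qquad\frac{n^{5/2}}{m^{2k}},\qquad\frac{n^{3/2}}{m^{k+1}},\qquad n^{1/2}$$

exceeds a suitable factor $\Pi$. For $k\ge2$ we have $(6k+2)/7\ge\max\{4k/5,\,2(k+1)/3\}$. Hence $n=\Pi\,m^{(6k+2)/7}$ suffices.

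The $O(d)$ repetitions permit a union bound over the $d$ separations and the at most $2^d$ sets $F$. The total number of samples is $O(d^2n)$ with probability $0.99$. Lemma 1 completes the proof. ∎

## Appendix C: Proof of Theorem 5(b)

A *prior* is the law of a random distribution. Let $\nu_0$ be the prior on product distributions on $[3]\times\{0,1\}$ whose two marginals are drawn independently and uniformly from their simplices.

*Lemma 8 (Freedom of Third Moments):* Consider the affine space of symmetric 3-tensors on $[3]\times\{0,1\}$ whose entries sum to one. Every tensor in this space that is close enough to $\int P^{\otimes3}d\nu_0$ equals $\int P^{\otimes3}d\nu$ for some prior $\nu$ on joint distributions.

*Proof:* The set of tensors of this form is convex. If the claim fails, a supporting hyperplane gives a nonzero cubic form $f$ on $3\times2$ matrices that is nonnegative on nonnegative matrices and has $\int f\,d\nu_0=0$.

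Then $f(uv^\top)=0$ for all positive vectors $u,v$. These points are interior minima, so also $\nabla f(uv^\top)=0$. Both equations are polynomial in $u$ and $v$, so they hold for all real $u,v$. For matrices $P_1,P_2$ of rank at most one, it follows that

$$f(P_1+P_2)=f(P_1)+f(P_2)+\langle\nabla f(P_1),P_2\rangle+\langle\nabla f(P_2),P_1\rangle=0.$$

Every $3\times2$ matrix is such a sum. Hence $f=0$, a contradiction. ∎

*Step 1: Priors for one context.* Let $a=\lfloor m/2^{k+2}\rfloor$. We consider priors on the law of $(X,y)\in[a]\times\{0,1\}$, always composed with a uniformly random relabeling of $[a]$.

The *view* of $j$ samples consists of their partition by equal values of $X$, together with their $y$-values. Given the view, the labels of the blocks are uniformly random and distinct. It therefore suffices to compare views. Let $V_j(\nu)$ be the law of the view under the prior $\nu$.

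In the following three priors, $\theta$ is uniform on $[0,1]$ and independent of the law of $X$.

- $\nu_{\rm ind}$: $X$ is uniform, and $y\sim\text{Bernoulli}(\theta)$ is independent of $X$.
- $\nu_{\rm dep}$: $X$ is uniform and $y=\phi(X)$, where the values of $\phi$ are i.i.d. Bernoulli$(\theta)$.
- $\nu_{\rm h}$: the law of $X$ is Dirichlet$(1/a,\dots,1/a)$, and $y\sim\text{Bernoulli}(\theta)$ is independent of $X$.

The first two give the same law of views when the values of $X$ are distinct. Hence $\|V_j(\nu_{\rm ind})-V_j(\nu_{\rm dep})\|_1\le j^2/a$.

A permutation-invariant signed measure on views of three samples lifts to a symmetric tensor on $[3]\times\{0,1\}$, by spreading each mass evenly over the possible labelings. Lemma 8 therefore gives an absolute constant $C_2\ge1$ and a prior $\nu'$ such that

$$V_3(\nu')=V_3(\nu_0)+\frac a{C_2}\big(V_3(\nu_{\rm ind})-V_3(\nu_{\rm dep})\big).$$

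For $a\ge\max\{3,C_2\}$, define

$$\mu_0=\tfrac12\nu_{\rm ind}+\tfrac12\nu_0,\qquad\mu_1=\tfrac12\nu_{\rm dep}+\tfrac12\Big[\Big(1-\frac{C_2}a\Big)\nu_0+\frac{C_2}a\nu'\Big].$$

These priors satisfy

$$V_j(\mu_0)=V_j(\mu_1)\ \ (j\le3),\qquad\|V_j(\mu_0)-V_j(\mu_1)\|_1\le\frac{C_2j^2}a\ \ (j\ge4).\tag{9}$$

Under $\nu_{\rm h}$, a partition of $j$ samples into $t\le a$ blocks has probability at least

$$\frac{a(a-1)\cdots(a-t+1)}{a^t\,j!}\ge\frac{t!}{t^t\,j!}\ge\frac{e^{-j}}{j!}.$$

Each sequence of $y$-values has probability at least $4^{-j}$. So every possible view has probability at least $1/(j!\,(4e)^j)$ under $\nu_{\rm h}$.

*Step 2: Two ensembles.* There are $N=a^k$ *contexts* $c=(c_1,\dots,c_k)\in[a]^k$. Put $n=\lfloor c_0a^{(6k+2)/7}\rfloor$ and $\gamma=2n/N$, where $c_0\le1/8$ is a small absolute constant. Since $k\ge2$, we have $\gamma\le1/4$.

For $i\in\{0,1\}$, the ensemble $E_i$ treats the contexts independently, as follows.

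- With probability $\gamma$, the context has weight $1$ and its law of $(X,y)$ is drawn from $\nu_{\rm h}$.
- Otherwise it has weight $\gamma$ and its law is drawn from $\mu_i$.
- In both cases there is a further bit $z$, independent of $(X,y)$ given $c$. Its bias is drawn uniformly from $[0,1]$, independently of everything else.

The probability of a context is proportional to its weight.

Suppose that each context supplies a Poisson number of samples with mean equal to its weight. Given these numbers, the $z$-values have the same law in both ensembles and may be ignored. Under $E_0$, each possible view of size $j$ has probability at least $\gamma e^{-1}/(j!^2(4e)^j)$. By (9), the $\chi^2$-divergence for one context is at most

$$\sum_{j\ge4}\Big(\frac{\gamma^j}{j!}\cdot\frac{C_2j^2}a\Big)^2\frac{e\,j!^2(4e)^j}\gamma=O\Big(\frac{\gamma^7}{a^2}\Big).$$

The series converges because $4e\gamma^2\le e/4<1$. The total KL divergence is thus $O(N\gamma^7/a^2)=O(c_0^7)$.

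The total weight is at least $\gamma N=2n$, so this experiment supplies $n$ i.i.d. samples with probability $1-o(1)$. By Pinsker's inequality, for small $c_0$ the laws of $n$ samples under $E_0$ and $E_1$ are within total variation distance $0.1+o(1)$.

Under $\nu_{\rm dep}$, the fraction of ones among the values of $\phi$ is uniform on $\{0,1/a,\dots,1\}$. So $I(X;y)\ge h(1/4)>1/2$ with probability at least $1/3$. Under $E_1$, with probability $1-o(1)$, at least $N/9$ contexts therefore have $I(X;y)>1/2$, and the total weight is at most $3\gamma N$. On this event,

$$I(X;y|c)\ge1/54.\tag{10}$$

*Step 3: The graphs.* Use the $k+2$ nodes

$$W_1=c_1,\ \dots,\ W_{k-1}=c_{k-1},\qquad Y=(c_k,y),\qquad Z=(c_k,z),\qquad X.$$

For each pair of nodes other than $XY$ and $XZ$, append a new independent fair bit to both members. All alphabets have size at most $m$. If $d>k+2$, let the other nodes be constant; they do not affect (1).

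Let $K_{XY},K_{XZ}\in\mathcal C$ have complete skeletons on these nodes, except for the edge named. Distributions from $E_0$ are Markov on both graphs. Distributions from $E_1$ are Markov on $K_{XZ}$, and by (10) they satisfy $J(p,K_{XY})\ge1/54$ with probability $1-o(1)$. Taking $\mathcal K=\{K_{XY}\}$ shows that $n_{\rm T}(\mathcal C)>n$.

For learning, let $E_2$ be $E_1$ with the roles of $y$ and $z$ exchanged. The ensemble $E_0$ is invariant under this exchange. Hence the sample laws of $E_1$ and $E_2$ are within $0.2+o(1)$.

In any DAG $K$ of in-degree at most $k$, the last of the $k+2$ nodes, say $v$, has a non-parent $u$ among the others. Fix one such pair for each $K$. By (1), $J(p,K)$ is at least the mutual information of $u$ and $v$ given all other nodes. This is at least $\log2$ unless the pair is $XY$ or $XZ$.

Thus, outside an event of probability $o(1)$, success requires the pair $XZ$ under $E_1$ and the pair $XY$ under $E_2$. These disjoint events cannot both have probability $0.9-o(1)$ under the respective ensembles. So $n_{\rm L}(\mathcal C)>n$. ∎

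## Appendix D: Proof of Theorem 6(a)

We use the closeness test of [16]. Given $O(N^{2/3}\xi^{-4/3}+N^{1/2}\xi^{-2})$ samples from each of two distributions on $N$ points, it distinguishes equality from total variation distance at least $\xi$, with error at most $1/3$.

*Step 1: Some small marginal differs.* Fix $K\in\mathcal B$ and let $p\in\mathcal D(G)$ with $G\in\mathcal B$. For any distribution $q$, put

$$\Phi(q)=J(q,K)-J(q,G).$$

By (1), $\Phi$ is a signed sum of $4d$ entropies of marginals on at most $k+1$ nodes. Moreover, $\Phi(p)=J(p,K)$ and $\Phi(p_K)\le0$.

Choose $\xi\le1/2$ with $1/\xi\le\Pi$ and $4d\,[(k+1)\xi\log m+h(\xi)]<\epsilon$. If $J(p,K)\ge\epsilon$, then (2) shows that for some $F$ with $|F|\le k+1$, the $F$-marginals of $p$ and $p_K$ are more than $\xi$ apart.

*Step 2: Removing rare configurations.* From now on, parents are taken in $K$. Let $\tau=\xi/(4dm^k)$. Draw $O(\tau^{-1}\log(dm^k))$ samples, and let $\mathcal S_v$ be the set of values of $X_{\mathrm{pa}(v)}$ with empirical frequency at least $\tau$. By Chernoff bounds, with probability $0.99$, each $\mathcal S_v$ contains all values of probability at least $2\tau$ and none of probability below $\tau/2$. Condition on this event.

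Call $x$ *regular* if $x_{\mathrm{pa}(v)}\in\mathcal S_v$ for all $v$. Irregular points have $p$-probability at most $\xi/2$. Map $x$ to $x_F$ if it is regular, and to a special symbol otherwise. Let $P_F$ and $Q_F$ be the images of $p$ and $p_K$.

If $p\in\mathcal D(K)$, then $P_F=Q_F$ for all $F$. In general, every event $E\subset[m]^F$ satisfies

$$P_F(E)-Q_F(E)\ge p(X_F\in E)-p_K(X_F\in E)-\xi/2.$$

So if $J(p,K)\ge\epsilon$, some pair $P_F,Q_F$ is at least $\xi/2$ apart.

*Step 3: Resampling.* Choose $n_0$ large enough for the closeness test at distance $\xi/2$ on $m^{k+1}+1$ points, amplified to error $2^{-d}/100$. Also require $n_0\tau\ge C\log(dm^k)$ for a large constant $C$. Since $2(k+1)/3\le k$, we may take $n_0\le\Pi m^k$.

For each $v$, draw $4n_0$ fresh samples and place their $X_v$-values in queues indexed by $X_{\mathrm{pa}(v)}$. Generate $n_0$ synthetic samples in topological order, taking each value from the appropriate queue. Stop a sample with the special symbol when a parent configuration falls outside $\mathcal S_v$.

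Reject $K$ if a queue runs out. Otherwise, compare the synthetic samples with $n_0$ fresh real samples for every $F$ with $|F|\le k+1$. Reject $K$ if any of these closeness tests rejects.

For the analysis, extend each queue indefinitely with independent draws from its conditional law. The synthetic samples are then i.i.d. with images $Q_F$. The actual test either rejects or agrees with this ideal test. It therefore rejects with probability at least $0.99$ when $J(p,K)\ge\epsilon$.

Suppose instead that $p\in\mathcal D(K)$. For $s\in\mathcal S_v$, the demand on the queue is stochastically at most Binomial$(n_0,p(s))$, and the supply is Binomial$(4n_0,p(s))$. Since $p(s)\ge\tau/2$, Chernoff bounds show that no queue runs out with probability $0.99$. All closeness tests in the ideal experiment accept with probability $0.99$. Lemma 1 completes the proof. ∎

## Appendix E: Proof of Theorem 6(b)

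Choose an odd integer $r\ge2k+1$ and an integer $t\ge2$ such that

$$k\Big(1-\frac{2k}r\Big)\frac t{t+1}>k-\eta.\tag{11}$$

Constants below depend only on $k$, $r$ and $t$.

*Step 1: Small binary networks.* Take binary variables $x_1,\dots,x_r$, indexed modulo $r$. For each $g\in[2k]$, add a *gadget* consisting of the variables $\tau^g_{i,l}$ for $i,l\in[r]$ and $\sigma^g_i$ for $i\in[r-1]$. Define a DAG $K$ as follows, omitting any parent whose index is out of range.

- The $x_i$ have no parents.
- $\tau^g_{i,l}$ has parents $\tau^g_{i,l-1}$ and $x_{i+l}$.
- $\sigma^g_i$ has parents $\sigma^g_{i-1}$ and $\tau^g_{i,r}$.

The DAG $G_g$ differs from $K$ in two ways. The variables $\sigma^g_i$ have no parents, and $x_i$ has parents $\sigma^g_{i-1}$ and $\sigma^g_i$.

Let $b_1,\dots,b_r$ be uniform bits conditioned to have sum zero. All sums of bits are modulo two. Define the distribution $Q^g$ by

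$$x_i=\tau^g_{i,r}=b_i,\qquad\sigma^g_i=b_1+\dots+b_i,$$

with all other variables zero. For $i\in[r]$, define $A^g_i$ by changing only the following variables:

$$x_i=0,\qquad\tau^g_{i,l}=b_{i+1}+\dots+b_{i+l}\quad(l<r).\tag{12}$$

We check the Markov properties. In all these distributions, each $\tau$-variable is a function of its parents. In particular, $\tau^g_{i,r}=b_i=\tau^g_{i,r-1}$ under $A^g_i$.

The variables $\sigma^g_i$ are independent, and $b_i=\sigma^g_{i-1}+\sigma^g_i$ with $\sigma^g_0=\sigma^g_r=0$. So $Q^g$ and $A^g_i$ are Markov on $G_g$.

Under $A^g_i$, the $x$-variables are independent, each $\sigma^g$-variable is the sum of its parents in $K$, and the other gadgets are constant. So $A^g_i$ is also Markov on $K$ and on every $G_{g'}$ with $g'\ne g$.

To *stack* several distributions, sample them independently and give each variable the tuple of its values. The empty stack is constant. A *mask* is a finite stack of distributions of the form $A^g_i$. Every mask is Markov on $K$ and on every $G_g$.

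*Step 2: Matching collision probabilities.* A *pattern* $\pi$ assigns to each variable $v$ a partition $\pi_v$ of $[t]$. Its *support* is the set of $v$ for which $\pi_v$ is not the partition into singletons. Let $\chi_\pi(P)$ be the probability that, in $t$ i.i.d. samples from $P$, each variable $v$ is constant on each block of $\pi_v$. This quantity is multiplicative under stacking.

The sets of variables changed in (12) are disjoint for different $i$. So if the support of $\pi$ has fewer than $r/2$ variables, then $\chi_\pi(A^g_i)=\chi_\pi(Q^g)$ for more than half of the indices $i$. For such patterns,

$$\chi_\pi(Q^g)=\operatorname{median}\big(\chi_\pi(A^g_1),\dots,\chi_\pi(A^g_r)\big).\tag{13}$$

There are finitely many patterns. Hence some real polynomial $f$ in $r$ variables agrees with the median at all the points occurring in (13). The pattern with empty support gives $f(1,\dots,1)=1$.

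Write $f=f_+-f_-$, where both parts have nonnegative coefficients. Identify the monomial with exponents $(e_1,\dots,e_r)$ with the mask that stacks $e_i$ copies of $A^g_i$ for each $i$. Then $f_\pm$ become finite measures $\nu^g_\pm$ on masks, with total masses $w$ and $w-1$, where $w=f_+(1,\dots,1)$. Put $\beta=1/(2kw)$ and

$$\mu_0=\beta\sum_{g}\nu^g_+,\qquad\mu_g=\mu_0+\beta\big(\delta_{Q^g}+\nu^g_--\nu^g_+\big).$$

These are probability measures. The prior $\mu_0$ is supported on $\mathcal D(K)$. The prior $\mu_g$ is supported on $\mathcal D(G_g)$ and gives $Q^g$ mass at least $\beta$. By (13) and multiplicativity,

$$\int\chi_\pi\,d\mu_g=\int\chi_\pi\,d\mu_0\quad\text{whenever the support of }\pi\text{ has fewer than }r/2\text{ variables}.\tag{14}$$

After padding with zeros, all values lie in $\{0,1\}^R$ for a constant $R$.

*Step 3: Scrambling.* Let $L=\lceil m^{2k/r}\rceil$. Append to each variable an independent uniform symbol from $[L]$. Then relabel the variable by a uniformly random permutation of $\{0,1\}^R\times[L]$. The permutations are independent across variables and are drawn once, as part of the prior. These operations preserve the Markov properties above.

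Consider $t$ samples from a scrambled distribution. Given their exact pattern of equalities, the labels of each variable are uniformly random and distinct. The probability that the equalities include those of $\pi$ is

$$\chi_\pi(P)\,L^{-\sum_v(t-|\pi_v|)},$$

where $|\pi_v|$ is the number of blocks. By (14), the averages of this quantity under $\mu_0$ and $\mu_g$ agree if the support of $\pi$ has fewer than $r/2$ variables. Otherwise, both averages are at most $L^{-r/2}\le m^{-k}$.

By Möbius inversion, the probabilities of exact patterns are fixed linear combinations of these averages. Hence the laws of $t$ or fewer samples under the two scrambled priors are within $O(m^{-k})$ in total variation.

*Step 4: Adding contexts.* Let $a=\lfloor m/(2^RL)\rfloor$, and let $c=(c_1,\dots,c_k)$ be uniform on $[a]^k$. For $g\in\{0,\dots,2k\}$, the ensemble $E_g$ draws an independent scrambled distribution from $\mu_g$ for every context $c$.

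We color the variables with $k$ colors so that two parents of a common child always have different colors, both in $K$ and in each $G_g$.

- Color $x_1,\dots,x_r$ cyclically, so that each color is used at least twice.
- For $l<r$, give $\tau^g_{i,l}$ a color different from that of $x_{i+l+1}$.
- Give $\sigma^g_i$ and $\tau^g_{i,r}$ color 1 or 2 according to the parity of $i$.

The final network has $k$ root nodes holding $c_1,\dots,c_k$, and one node for each variable above. The node for a variable of color $j$ holds $c_j$ together with the scrambled value, so it takes at most $m$ values. Its parents are its original parents, together with the roots for those colors that its original parents do not carry.

These $k$ parents determine $c$. Thus $K$ and the $G_g$ extend to DAGs of in-degree $k$, for which we keep the same names. Distributions from $E_0$ are Markov on $K$, and those from $E_g$, $g\ge1$, are Markov on $G_g$. The number of nodes depends only on $k$ and $r$.

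Take $n=\lceil m^{k-\eta}\rceil$ samples. Since $a=\Theta(m^{1-2k/r})$, condition (11) shows that some context occurs more than $t$ times with probability at most $n^{t+1}/a^{kt}=o(1)$. Otherwise, Step 3 applies independently to each of the at most $n$ observed contexts. So the sample laws of $E_0$ and $E_g$ are within $o(1)+O(nm^{-k})=o(1)$.

*Step 5: No graph fits more than $k$ of the ensembles.* Let $K'$ be any DAG of in-degree at most $k$ on these nodes, and let $x_i$ be its last $x$-node. Say that $K'$ *serves* $g$ if $x_i$ has a parent in gadget $g$. Then $K'$ serves at most $k$ values of $g$.

The other $x$-nodes precede $x_i$ and together determine $c$. By (1),

$$J(p,K')\ge H(x_i|\mathrm{pa}(x_i))-H(x_i|\mathrm{pr}(x_i))\ge I\big(x_i;(x_j)_{j\ne i}\,\big|\,\mathrm{pa}(x_i),c\big).$$

Suppose that $K'$ does not serve $g$, and consider a context that received $Q^g$. Given this context, the parents of $x_i$ reveal at most $k<r-1$ of the other bits $b_j$, together with independent noise. So $b_i$ is uniform given the parents, while the other $x$-nodes determine it. The context therefore contributes $\log2$.

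Under $E_g$, at least a fraction $\beta/2$ of the contexts receive $Q^g$, with probability $1-o(1)$. On this event, every graph that does not serve $g$ has

$$J(p,K')\ge\epsilon:=\tfrac12\beta\log2.$$

The graph $K$ serves no $g$. Taking $\mathcal K=\{K\}$ and comparing $E_0$ with $E_1$ gives $n_{\rm T}(\mathcal B)>n$.

A successful learner must serve $g$ with probability at least $0.9-o(1)$ under $E_g$, and hence under $E_0$. Summing over $g$, the expected number of values served under $E_0$ would be at least $(0.9-o(1))\,2k>k$. This is impossible, so $n_{\rm L}(\mathcal B)>n$. ∎

## Appendix F: Proofs of Theorem 4 and Proposition 7

*Theorem 4, upper bound.* Let $p$ be known and $J(p,K)\ge\epsilon$. By (1), some $v$ satisfies $I(X_A;X_B|X_S)\ge\delta:=\epsilon/d$, where $A=\{v\}$, $S=\mathrm{pa}(v)$ and $B=\mathrm{pr}(v)\setminus S$.

Call $s$ *good* if $I_s\ge\delta/2$ under $p$. Since $I_s\le\log m$, the good values have total probability at least $\delta/(2\log m)$. By (2), there is $\xi\ge1/\Pi$ such that each good $s$ has an event $E_s$ with $p_s(E_s)-\bar p_s(E_s)\ge\xi$.

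Take $\lceil C/\xi^2\rceil$ pairs with good values of $s$, selected using the $S$-coordinates only. For each pair, compute

$$\mathbf 1\{\text{straight sample}\in E_s\}-\mathbf 1\{\text{crossed sample}\in E_s\}.$$

Reject $K$ if enough pairs exist and the average exceeds $\xi/2$.

Given the $S$-coordinates, these terms are independent. Their means are zero under every $q\in\mathcal D(K)$ and at least $\xi$ under $p$. Apply Lemma 2 with $w_s=\mathbf 1\{s\text{ good}\}$. By Chebyshev's inequality, $n=\Pi m^{k/2}$ gives enough pairs under $p$ with probability $0.99$. Hoeffding's inequality and Lemma 1 finish the proof.

*Theorem 4, lower bound.* Let $a=\lfloor m/2\rfloor$, and let $c$ be uniform on $[a]^k$. Use the nodes $W_j=c_j$ for $j<k$, $Y=(c_k,y)$, $Z=c_k$ and $X=y$. Any other nodes are constant.

Under $p$, let $y$ be an independent fair bit. Then $p\in\mathcal D(K_{XZ})$ and $J(p,K_{XY})=\log2$. Under the alternative, let $y=\phi(c)$ for a uniformly random Boolean function $\phi$. Every such distribution lies in $\mathcal D(K_{XY})$.

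The two sample laws agree unless a context repeats. This has probability at most $n^2/a^k$, which proves the bound. ∎

*Proposition 7.* Use the nodes $W_1,\dots,W_{k-1},X,Y,Z$, and let $a=\lfloor m/2^{k+2}\rfloor$. Give every node except $Y$ an independent uniform symbol from $[a]$. Give every pair of nodes except $XZ$ a shared independent fair bit. Then $p\in\mathcal D(K_{XZ})$. Every other skeleton in $\mathcal C$ omits a pair with a shared bit, and so has $J\ge\log2$.

The empirical entropy of $n\ge a^k$ uniform samples from $[a]^k$ is at most $k\log a$. Its expected deficit is at most $\log(1+a^k/n)\le\log2$, by the bound $D\le\log(1+\chi^2)$ and Jensen's inequality. By Markov's inequality, with probability at least $9/10$ the score of $K_{XZ}$ is

$$\hat H(W,Y,X)+\hat H(W,Y,Z)-\hat H(W,Y)\ge(k+1)\log a-O_k(1).$$

The graph in which $Y$ is isolated and the other nodes form a clique has score at most $\log n+O_k(1)$. This is strictly smaller when $n\le c_km^{k+1}$. ∎

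## References

[1] V. Y. F. Tan, A. Anandkumar, and A. S. Willsky, "Error Exponents for Composite Hypothesis Testing of Markov Forest Distributions," in *Intl. Symp. Info. Th.*, 2010.

[2] C. K. Chow and C. N. Liu, "Approximating Discrete Probability Distributions with Dependence Trees," *IEEE Trans. on Info. Th.*, vol. 14, no. 3, pp. 462–467, 1968.

[3] A. Bhattacharyya, S. Gayen, E. Price, and N. V. Vinodchandran, "Near-Optimal Learning of Tree-Structured Distributions by Chow-Liu," in *STOC*, 2021, arXiv:2011.04144.

[4] K.-U. Höffgen, "Learning and Robust Learning of Product Distributions," in *COLT*, 1993.

[5] A. Bhattacharyya, S. Gayen, P. G. John, S. Sen, and N. V. Vinodchandran, "Distribution Learning Meets Graph Structure Sampling," arXiv:2405.07914, 2024.

[6] G. Valiant and P. Valiant, "Estimating the Unseen: An n/log(n)-Sample Estimator for Entropy and Support Size, Shown Optimal via New CLTs," in *STOC*, 2011.

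[7] M. Narasimhan and J. Bilmes, "PAC-Learning Bounded Tree-Width Graphical Models," in *UAI*, 2004, arXiv:1207.4151.

[8] A. Chechetka and C. Guestrin, "Efficient Principled Learning of Thin Junction Trees," in *NIPS*, 2007.

[9] M. Gao, Y. Wang, and B. Aragam, "Optimal Structure Learning and Conditional Independence Testing," arXiv:2507.05689, 2025.

[10] C. L. Canonne, I. Diakonikolas, D. M. Kane, and A. Stewart, "Testing Conditional Independence of Discrete Distributions," in *STOC*, 2018.

[11] J. Seyfried, S. Sen, and M. Tomamichel, "Testing (Conditional) Mutual Information," in *COLT*, 2025, arXiv:2506.03894.

[12] I. Diakonikolas and D. M. Kane, "A New Approach for Testing Properties of Discrete Distributions," in *FOCS*, 2016.

[13] C. L. Canonne, Y. Pote, J. Scarlett, and J. Q. Yang, "Entropy Equivalence Testing," arXiv:2605.23225, 2026.

[14] S. Raskhodnikova, D. Ron, A. Shpilka, and A. Smith, "Strong Lower Bounds for Approximating Distribution Support Size and the Distinct Elements Problem," *SIAM J. Comput.*, vol. 39, no. 3, 2009.

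[15] S. Lauritzen, *Graphical Models*. Oxford University Press, 1996.

[16] S.-O. Chan, I. Diakonikolas, G. Valiant, and P. Valiant, "Optimal Algorithms for Testing Closeness of Discrete Distributions," in *SODA*, 2014.
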